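# A Short Convergence Proof for Penalized Sample Average Approximation of Stochastic Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Xu and Ye proved two convergence results for optimal solutions of a penalized sample average approximation of a one-stage stochastic program with complementarity constraints. Under integrable Lipschitz bounds, the accumulation points almost surely solve the penalized true problem. If also the decision set is compact, the data have light tails, MPEC-NNAMCQ holds at the optimal solutions and the penalty parameter is large, the solutions approach the true solution set at an exponential rate. We give a short, self-contained proof under the same hypotheses. It needs no metric regularity, error bound, subdifferential calculus, uniform law of large numbers or uniform large deviation theorem. The argument also treats exact and approximate M-stationary points, with an exponential rate on compact sets, provided a certain sum of normal cones is a closed mapping. An example shows that this proviso cannot be dropped.

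**Keywords:** sample average approximation, partial exact penalization, MPEC-NNAMCQ, exponential convergence, M-stationary point.

**AMS subject classification:** 90C15, 90C33, 90C31.

## 1 Introduction

The subject of this paper is the one-stage stochastic mathematical program with complementarity constraints

$$
\begin{aligned}
\min_{w=(x,y)}\quad & \bar f(w):=\mathbb E[f(w,\xi)]\\
\text{s.t.}\quad & w\in D,\\
& 0\le \bar F(w):=\mathbb E[F(w,\xi)]\perp y\ge 0 .
\end{aligned}\tag{1}
$$

Here $D\subseteq\mathbb R^n\times\mathbb R^m$ is nonempty and closed, and $\xi$ is a random vector with values in $\Xi\subseteq\mathbb R^d$. The functions $f$ and $F$ take values in $\mathbb R$ and $\mathbb R^m$. They are continuously differentiable in $w$ and integrable in $\xi$.

Sample average approximation (SAA) replaces the expectations by averages over an independent identically distributed sample $\xi^1,\dots,\xi^N$. For problem (1), this was studied by Birbil, Gürkan and Listes [2] and by Meng and Xu [13]. Liu, Xu and Ye [11] combined it with the partial exact penalty of [9], as follows. Put $v=(w,z)$ and

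$$
\mathcal W:=\{(y,z):0\le z\perp y\ge0\},\qquad 
\mathcal C:=\{(x,y,z):(x,y)\in D,\ (y,z)\in\mathcal W\}.
$$

Then (1) is equivalent to

$$
\min\ \bar f(w)\quad\text{s.t.}\quad v\in\mathcal C,\ \ z=\bar F(w). \tag{2}
$$

Penalizing the equation with a parameter $\rho>0$ gives

$$
\min_{v\in\mathcal C}\ \psi(v,\rho):=\bar f(w)+\rho\|\bar F(w)-z\|_1, \tag{3}
$$

and sampling gives

$$
\min_{v\in\mathcal C}\ \frac1N\sum_{l=1}^N f(w,\xi^l)+\rho_N\Big\|\frac1N\sum_{l=1}^N F(w,\xi^l)-z\Big\|_1, \tag{4}
$$

where $\{\rho_N\}$ is a given sequence of positive numbers. We denote the sets of optimal solutions of (2) and (3) by $S_{opt}$ and $S^\rho_{opt}$.

The main theorem of [11] is Theorem 5.1 there, with the penalty threshold supplied by Theorem 3.4(ii). (All references to statements of [11] are to the preprint of November 11, 2010.) It gives conditions under which solutions of (4) accumulate almost surely in $S^\rho_{opt}$ and approach $S_{opt}$ at an exponential rate. We restate it in full as Theorem 5.1 below.

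The original proof has two halves. The deterministic half passes from the constraint qualification to metric regularity by Mordukhovich's coderivative criterion. From there it obtains an error bound, then local exactness of the penalty by [9], and finally global exactness. The probabilistic half invokes a uniform law of large numbers, the uniform exponential bound of Shapiro and Xu [16], and a stability lemma of Xu [17].

Later work puts these steps in general settings. Dolgopolik [6] reduces global exactness to local exactness, which is then verified through an error bound. Liu, Xu and Lin [10] study stability in the probability measure and obtain exponential convergence of SAA optimal values and M-stationary points. Chen, Shapiro and Sun [4] treat generalized equations through uniform convergence and a growth function. Royset [15] proves consistency of minimizers and stationary points of composite problems by epigraphical and graphical convergence.

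Our proof replaces each half by one compactness argument.

- **Global exactness is proved directly.** We penalize the Euclidean distance from $(y,\bar F(w))$ to a free point of $\mathcal W$. The constraint set is then a product, and the objective is smooth at every infeasible point. If no penalty parameter were exact, Fermat's rule would produce a forbidden multiplier.
- **The exponential rate is deduced from consistency.** The consistency proof uses only that countably many scalar averages converge. It follows that, for any given accuracy, finitely many of them suffice. A scalar exponential bound then gives the rate.

Beyond elementary analysis and dominated convergence, we use only the scalar strong law of large numbers and Markov's inequality.

Both devices have classical sources. Normalizing the residuals of penalty minimizers is the method of McShane [12]. Bertsekas and Ozdaglar [1] use normalized multipliers to prove exactness for equality, inequality and set constraints, and theirs is the closest argument we know to that of Section 3. For distance penalties see Burke [3]. Reduction of random functions to countably many scalar variables appears in Korf and Wets [8]. The passage to finitely many is the idea behind the projective limit approach to large deviations [5, Section 4.6]. Large deviations were applied to solutions of stochastic programs by Kaniovski, King and Wets [7]. Our contribution is to arrange these ideas so that the intermediate theories are no longer needed.

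Section 2 fixes definitions. Sections 3 and 4 contain the two compactness arguments, and Section 5.1 completes the proof of the main theorem. Section 5.2 turns to stationary points. It shows that [11, Theorem 5.2] needs an additional closedness hypothesis and proves it under that hypothesis, with the rate localized to compact sets.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(a,R)$ for a closed ball, and $d(a,A)$ for the distance from $a$ to $A$, with $d(a,\emptyset)=\infty$. Derivatives of $f$ and $F$ are taken in $w$, and $\nabla F$ is the Jacobian. If an event is not measurable, Prob denotes outer probability.

### 2.1 Normal cones

Let $A$ be closed and $a\in A$. A vector $\zeta$ is a *proximal normal* to $A$ at $a$ if, for some $\sigma>0$,

$$\zeta^T(a'-a)\le\sigma\|a'-a\|^2\qquad\text{for all }a'\in A.$$

The *limiting normal cone* $\mathcal N_A(a)$ consists of all limits of proximal normals at points of $A$ tending to $a$; see [14, Chapter 6]. We need two immediate consequences of the definition.

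- *Closedness.* If $a_j\to a$ in $A$ and $\mathcal N_A(a_j)\ni\zeta_j\to\zeta$, then $\zeta\in\mathcal N_A(a)$. Indeed, the graph of $\mathcal N_A$ is defined as a closure.
- *Fermat's rule.* If $a$ is a local minimizer of $\phi$ on $A$ and $\nabla\phi$ is Lipschitz near $a$, then $-\nabla\phi(a)\in\mathcal N_A(a)$. Indeed, $0\le\phi(a')-\phi(a)\le\nabla\phi(a)^T(a'-a)+\sigma\|a'-a\|^2$ for $a'\in A$ near $a$. Increasing $\sigma$ gives the proximal inequality for the remaining $a'$.

### 2.2 MPEC constraint qualification

Put $G(w):=(y,\bar F(w))$. The constraints of (1) then read $w\in D$, $G(w)\in\mathcal W$.

**Definition 2.1** The *no nonzero abnormal multiplier constraint qualification* (MPEC-NNAMCQ) holds at a feasible point $w$ of (1) if

$$
-\nabla G(w)^T\eta\in\mathcal N_D(w),\quad \eta\in\mathcal N_{\mathcal W}(G(w))\quad\Longrightarrow\quad\eta=0. \tag{5}
$$

To compare this with the usual form, note that $\mathcal W$ is a product of $m$ copies of the union of the two nonnegative half-axes in the plane. The proximal normals to that union form the perpendicular line at a nonzero point, and the nonpositive quadrant at the origin. Hence $(\beta,\lambda)\in\mathcal N_{\mathcal W}(y,z)$ if and only if, for every $i$,

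$$
\begin{gathered}
\beta_i=0\ \text{ if } y_i>0,\qquad \lambda_i=0\ \text{ if } z_i>0,\\
\beta_i\lambda_i=0\ \text{ or }\ \beta_i,\lambda_i<0\quad\text{if } y_i=z_i=0.
\end{gathered}\tag{6}
$$

Since $\nabla G^T(\beta,\lambda)=(0,\beta)+\nabla\bar F^T\lambda$, condition (5) is exactly [11, Definition 2.12] for problem (1).

## 3 Exact penalization of the true problem

The following assumption is implied by [11, Assumption 3.3].

**Assumption 3.1** *For each ball in $\mathbb R^{n+m}$ there is an integrable $\kappa:\Xi\to\mathbb R_+$ such that $f(\cdot,\xi)$, $F(\cdot,\xi)$, $\nabla f(\cdot,\xi)$ and $\nabla F(\cdot,\xi)$ are Lipschitz on that ball with constant $\kappa(\xi)$.*

By dominated convergence, $\nabla\bar f=\mathbb E[\nabla f]$ and $\nabla\bar F=\mathbb E[\nabla F]$. These derivatives are locally Lipschitz.

**Theorem 3.2** *Let Assumption 3.1 hold. Suppose that $D$ is compact, that (1) is feasible, and that MPEC-NNAMCQ holds at every optimal solution of (1). Then there is $\bar\rho>0$ such that $S^\rho_{opt}=S_{opt}$ for all $\rho>\bar\rho$.*

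This is [11, Theorem 3.4(ii)], where feasibility is assumed in the comments following the proof.

**Proof.** Let $\vartheta$ be the optimal value of (1). For $k=1,2,\dots$, let $(w_k,u_k)$ minimize

$$
\phi_k(w,u):=\bar f(w)+k\|G(w)-u\|\qquad\text{over }D\times\mathcal W .
$$

A minimizer exists because $\phi_k$ has compact level sets on $D\times\mathcal W$. We claim that the minimum is at least $\vartheta$ for some $k$.

Suppose not, and put $p_k:=G(w_k)-u_k$. Then

$$
\bar f(w_k)+k\|p_k\|<\vartheta\qquad\text{for all }k. \tag{7}
$$

We have $p_k\neq0$, since otherwise $w_k$ would be feasible with value below $\vartheta$. Also $p_k\to0$, since $\bar f$ is bounded on $D$. Along a subsequence, $w_k\to w^*\in D$ and $\eta_k:=p_k/\|p_k\|\to\eta$, with $\|\eta\|=1$. Then $G(w^*)=\lim u_k\in\mathcal W$, and $\bar f(w^*)\le\vartheta$ by (7). So $w^*$ is an optimal solution of (1).

Because $p_k\ne0$, the function $\phi_k$ has a Lipschitz gradient near $(w_k,u_k)$. Applying Fermat's rule in $w$ and in $u$ separately, and dividing by $k$, we obtain

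$$
-\tfrac1k\nabla\bar f(w_k)-\nabla G(w_k)^T\eta_k\in\mathcal N_D(w_k),\qquad \eta_k\in\mathcal N_{\mathcal W}(u_k).
$$

In the limit, the unit vector $\eta$ violates (5) at $w^*$. This proves the claim.

Let $\bar\rho$ be an integer $k$ given by the claim. For $v=(x,y,z)\in\mathcal C$, take $u=(y,z)$. Then $\|G(w)-u\|\le\|\bar F(w)-z\|_1$, and therefore

$$
\psi(v,\rho)\ge\vartheta+(\rho-\bar\rho)\|\bar F(w)-z\|_1 .
$$

On $S_{opt}$ we have $\psi(\cdot,\rho)=\vartheta$. Hence, for $\rho>\bar\rho$, the minimizers of (3) are exactly the points of $\mathcal C$ with $z=\bar F(w)$ and $\bar f(w)=\vartheta$. ∎

## 4 Convergence of sample averages

Let $\mathcal G$ be the finite family of scalar components of $f$, $F$, $\nabla f$ and $\nabla F$. An integrable $\kappa:\Xi\to\mathbb R_+$ is a *modulus* of $g\in\mathcal G$ on a set $K$ if, for some $\gamma>0$,

$$
|g(w,\xi)-g(w',\xi)|\le\kappa(\xi)\|w-w'\|^\gamma\qquad(w,w'\in K,\ \xi\in\Xi).
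$$

Call $Z:\Xi\to\mathbb R$ *light-tailed* if $\mathbb E[e^{tZ(\xi)}]<\infty$ for all $t$ near zero. For a compact set $K\subseteq D$, the next condition is [11, Assumption 4.4].

**Assumption 4.1** *Each $g\in\mathcal G$ has a light-tailed modulus on $K$, and $g(w,\cdot)$ is light-tailed for every $w\in K$.*

By a *sample* we mean any finite tuple $s$ of points of $\Xi$. We write $|s|$ for its length and $\mathbb E_s[Z]$ for the average of $Z$ over its entries. We also put

$$g_s(w):=\mathbb E_s[g(w,\cdot)],\qquad \bar g(w):=\mathbb E[g(w,\xi)].$$

The random sample $(\xi^1,\dots,\xi^N)$ is denoted by $\xi^{[N]}$.

**Definition 4.2** Let $K\subseteq D$ be closed, with a countable dense subset $Q$. A *test list* for $K$ is a sequence $Z_1,Z_2,\dots$ of integrable functions that includes, for each $g\in\mathcal G$,

(a) the function $g(q,\cdot)$ for every $q\in Q$;

(b) a modulus of $g$ on $K\cap B(0,R)$ for every positive integer $R$.

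Given a test list, a sequence of samples $\{s_j\}$ is *typical* if $|s_j|\to\infty$ and $\mathbb E_{s_j}[Z_i]\to\mathbb E[Z_i]$ for every $i$.

Assumption 3.1 provides a test list for $D$. Assumption 4.1 provides a test list for $K$ whose members are all light-tailed.

Typicality is a deterministic property, and the samples $s_j$ need not be nested. It passes to subsequences. By the strong law of large numbers, applied to each $Z_i$, the sequence $\{\xi^{[N]}\}$ is typical with probability one (w.p.1).

**Lemma 4.3** *Fix a test list for $K$. If $\{s_j\}$ is typical and $w_j\to w$ in $K$, then $g_{s_j}(w_j)\to\bar g(w)$ for every $g\in\mathcal G$.*

**Proof.** Take an integer $R>\sup_j\|w_j\|$, and let $\kappa$ be the listed modulus of $g$ on $K\cap B(0,R)$. For $q\in Q\cap B(0,R)$,

$$
|g_{s_j}(w_j)-\bar g(w)|\le \mathbb E_{s_j}[\kappa]\,\|w_j-q\|^\gamma+|g_{s_j}(q)-\bar g(q)|+\mathbb E[\kappa]\,\|q-w\|^\gamma .
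$$

The right side tends to $2\mathbb E[\kappa]\|q-w\|^\gamma$, and $q$ can be taken arbitrarily close to $w$. ∎

The next lemma turns consistency into an exponential rate.

**Lemma 4.4** *Fix a light-tailed test list. Let $\mathcal B$ be a set of samples that contains no typical sequence. Then there are $c,\tau>0$ such that*

$$\mathrm{Prob}\{\xi^{[N]}\in\mathcal B\}\le ce^{-\tau N}\qquad\text{for all }N.$$

**Proof.** There is a positive integer $r$ such that every $s\in\mathcal B$ with $|s|\ge r$ satisfies

$$
\max_{i\le r}\big|\mathbb E_s[Z_i]-\mathbb E[Z_i]\big|\ge 1/r. \tag{8}
$$

Otherwise, choosing an exception $s_r$ for each $r$ would give a typical sequence in $\mathcal B$.

Inequality (8) says that $\mathbb E_s[Y]\ge0$ for one of the $2r$ functions $Y=\pm(Z_i-\mathbb E[Z_i])-1/r$, $i\le r$. For each such $Y$, the function $M(t):=\mathbb E[e^{tY}]$ is finite near zero, with $M(0)=1$ and $M'(0)=-1/r$. So $M(t)<1$ for some $t>0$. Markov's inequality and independence give

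$$\mathrm{Prob}\{\mathbb E_{\xi^{[N]}}[Y]\ge0\}\le M(t)^N.$$

Adding these $2r$ bounds proves the assertion for $N\ge r$. Increasing $c$ covers $N<r$. ∎

## 5 Asymptotic convergence analysis

For a sample $s$, put

$$\psi_s(v):=f_s(w)+\rho_{|s|}\|F_s(w)-z\|_1 .$$

For $s=\xi^{[N]}$ this is the objective of (4).

### 5.1 Optimal solutions

**Theorem 5.1** *Let Assumption 3.1 hold, let $\rho_N\to\rho>0$, and let $v^N$ be an optimal solution of (4) for each $N$.*

(i) *W.p.1, every accumulation point of $\{v^N\}$ belongs to $S^\rho_{opt}$.*

(ii) *Suppose that $D$ is compact and that Assumption 4.1 holds on $D$. Then for every $\alpha>0$ there are $c,\tau>0$ such that*

$$
\mathrm{Prob}\{d(v^N,S^\rho_{opt})\ge\alpha\}\le ce^{-\tau N}\qquad\text{for all }N. \tag{9}
$$

(iii) *Suppose, in addition to the hypotheses of (ii), that (1) is feasible, that MPEC-NNAMCQ holds at each of its optimal solutions, and that $\rho>\bar\rho$. Here $\bar\rho$ is any number with the property in Theorem 3.2. Then (9) holds with $S_{opt}$ in place of $S^\rho_{opt}$.*

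Parts (i) and (iii) are the two assertions of [11, Theorem 5.1].

**Proof.** For any test list for $D$, the following deterministic statement holds.

> $(*)$ If $\{s_j\}$ is typical, $v_j$ minimizes $\psi_{s_j}$ over $\mathcal C$, and $v_j\to v^*$, then $v^*\in S^\rho_{opt}$.

Indeed, $v^*\in\mathcal C$ because $\mathcal C$ is closed. For each $v\in\mathcal C$, Lemma 4.3 lets us pass to the limit in $\psi_{s_j}(v_j)\le\psi_{s_j}(v)$. This gives $\psi(v^*,\rho)\le\psi(v,\rho)$.

Part (i). Use the test list provided by Assumption 3.1. W.p.1 the sequence $\{\xi^{[N]}\}$ is typical, and then so are all its subsequences. Apply $(*)$.

Part (ii). Use the light-tailed test list provided by Assumption 4.1. Let $\mathcal B$ be the set of samples $s$ for which $\psi_s$ has a minimizer over $\mathcal C$ at distance at least $\alpha$ from $S^\rho_{opt}$. By Lemma 4.4, it suffices to show that $\mathcal B$ contains no typical sequence.

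Suppose that $\{s_j\}$ is one, with corresponding minimizers $v_j=(w_j,z_j)$. As $D$ is compact, we may assume that $w_j$ converges. Since $(w_j,0)\in\mathcal C$, optimality of $v_j$ gives

$$\|F_{s_j}(w_j)-z_j\|_1\le\|F_{s_j}(w_j)\|_1 .$$

By Lemma 4.3, $F_{s_j}(w_j)$ converges, so $\{z_j\}$ is bounded. A subsequence of $\{v_j\}$ therefore converges, and its limit lies in $S^\rho_{opt}$ by $(*)$. This contradicts $d(v_j,S^\rho_{opt})\ge\alpha$.

Part (iii). By Theorem 3.2, $S^\rho_{opt}=S_{opt}$. ∎

### 5.2 Stationary points

The proof of the main theorem is now complete. We next apply the same argument to stationary points. For $\epsilon\ge0$, the convex $\epsilon$-subdifferential of the 1-norm at $h\in\mathbb R^m$ is

$$
\partial_\epsilon\|h\|_1=\{b\in[-1,1]^m:\ \|h\|_1-b^Th\le\epsilon\}. \tag{10}
$$

For $v\in\mathcal C$, put

$$\mathcal M(v):=\mathcal N_D(x,y)\times\{0\}+\{0\}\times\mathcal N_{\mathcal W}(y,z).$$

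A point $v\in\mathcal C$ is *$\epsilon$-stationary for the sample $s$* if there is $b$ such that

$$
b\in\partial_\epsilon\|F_s(w)-z\|_1,\qquad 
\big(-\nabla f_s(w)-\rho_{|s|}\nabla F_s(w)^Tb,\ \rho_{|s|}b\big)\in\mathcal M(v). \tag{11}
$$

Let $T_\epsilon$ be the set of $v\in\mathcal C$ satisfying this condition with $\bar f,\bar F,\rho$ in place of $f_s,F_s,\rho_{|s|}$. For $\epsilon>0$ these are conditions (29) and (30) of [11]. For $\epsilon=0$ they express M-stationarity for (4) and (3).

We say that $\mathcal M$ is *closed at* $v$ if $v_j\to v$ in $\mathcal C$ and $\mathcal M(v_j)\ni\zeta_j\to\zeta$ imply $\zeta\in\mathcal M(v)$.

**Theorem 5.2** *Let Assumption 3.1 hold, let $\rho_N\to\rho>0$ and $\epsilon\ge0$, and let $v^N$ be $\epsilon$-stationary for $\xi^{[N]}$.*

(i) *W.p.1, every accumulation point of $\{v^N\}$ at which $\mathcal M$ is closed belongs to $T_\epsilon$.*

(ii) *Let Assumption 4.1 hold on a compact set $K\subseteq D$. Let $\mathcal K\subseteq\mathcal C\cap(K\times\mathbb R^m)$ be a closed set at each point of which $\mathcal M$ is closed. Then for every $\alpha>0$ there are $c,\tau>0$ such that*

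$$\mathrm{Prob}\{v^N\in\mathcal K,\ d(v^N,T_\epsilon)\ge\alpha\}\le ce^{-\tau N}\qquad\text{for all }N.$$

**Proof.** Use a test list for $D$ in part (i) and a light-tailed test list for $K$ in part (ii). Suppose that $\{s_j\}$ is typical and that $(v_j,b_j)$ satisfies (11) for $s_j$, with $w_j$ in $D$ or $K$ respectively. Suppose also that $v_j\to v^*$ and that $\mathcal M$ is closed at $v^*$. A subsequence of $\{b_j\}\subseteq[-1,1]^m$ converges. By Lemma 4.3 and (10), we can pass to the limit in (11), so $v^*\in T_\epsilon$. Part (i) follows as before.

For part (ii), let $\mathcal B$ be the set of samples having an $\epsilon$-stationary point in $\mathcal K$ at distance at least $\alpha$ from $T_\epsilon$. If (11) holds and $z_i>0$, then $b_i=0$ by (6). All the terms $|h_i|-b_ih_i$ in (10) are nonnegative, so $|(F_s(w))_i-z_i|\le\epsilon$. Thus (11) implies

$$0\le z_i\le|(F_s(w))_i|+\epsilon\qquad\text{for all }i.$$

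Suppose $\mathcal B$ contained a typical sequence. By this bound, compactness of $K$ and Lemma 4.3, the corresponding stationary points would have a subsequence converging in $\mathcal K$. Its limit would lie in $T_\epsilon$ by the first paragraph, a contradiction. Now apply Lemma 4.4. ∎

Part (ii) includes the case $\epsilon=0$, for which no rate was obtained in [11]; see [4, 10] for related rates.

**Remark 5.3** The closedness hypothesis holds in two common situations.

(a) Suppose that $\beta=0$ is the only vector with $(0,-\beta)\in\mathcal N_D(w)$ and $(\beta,0)\in\mathcal N_{\mathcal W}(y,z)$. This is true if $D=X\times\mathbb R^m$, and also if $z=\bar F(w)$ and MPEC-NNAMCQ holds at $w$. Then $\mathcal M$ is closed at $v$. To see this, write $\zeta_j=(a_j+(0,\beta_j),\lambda_j)$ with $a_j\in\mathcal N_D(w_j)$ and $(\beta_j,\lambda_j)\in\mathcal N_{\mathcal W}(y_j,z_j)$. If $\{\beta_j\}$ were unbounded, dividing by $\|\beta_j\|$ and taking a subsequential limit would give a forbidden unit vector $\beta$. So all the terms are bounded, and closedness of the two normal cone mappings gives $\zeta\in\mathcal M(v)$.

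(b) If $D$ is a convex polyhedron, then $\mathcal M$ is closed everywhere. In this case $\mathcal M(v')\subseteq\mathcal M(v)$ for $v'\in\mathcal C$ near $v$, and $\mathcal M(v)$ is a finite union of polyhedral cones.

Theorem 5.2 of [11] is stated for an arbitrary closed $D$, with no closedness hypothesis on $\mathcal M$. The next example shows that it fails in that generality. The main theorem is not affected.

**Example 5.4** Let $n=2$, $m=1$, let $\xi$ be uniform on $[-1,1]$, and take

$$
D=\{(x_1,x_2,y):y=x_1x_2,\ |x_1|\le2,\ |x_2|\le2\},\qquad f=\tfrac12(x_1-\xi)^2+x_2,\qquad F\equiv1 .
$$

Assumptions 3.1 and 4.1 hold. For $|t|\le1$, the set $D$ is a smooth surface near $(t,0,0)$, with normal cone $\mathbb R(0,t,-1)$ at that point. Also $\mathcal N_{\mathcal W}(0,1)=\mathbb R\times\{0\}$. Hence

$$
\mathcal M(t,0,0,1)=\begin{cases}\{0\}\times\mathbb R\times\mathbb R\times\{0\},& t\ne0,\\ \{0\}\times\{0\}\times\mathbb R\times\{0\},& t=0.\end{cases}
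$$

Let $t_N$ be the sample mean and $v^N:=(t_N,0,0,1)$. W.p.1, $t_N\ne0$ for all $N$ and $t_N\to0$. With $b=0$, the vector in (11) at $v^N$ is $(0,-1,0,0)$. So $v^N$ is $\epsilon$-stationary for every $\epsilon\ge0$.

At the limit $v^*=(0,0,0,1)$, the corresponding vector for the true problem has second coordinate $-1$ for every $b$. It therefore does not lie in $\mathcal M(v^*)$, and $v^*\notin T_\epsilon$ for all $\epsilon\ge0$ and $\rho>0$.

## 6 Concluding remarks

The smoothed scheme of [11] replaces each term $|h_i|$ of the penalty by $\sqrt{h_i^2+\delta_N}$, where $\delta_N\downarrow0$. This changes the objective of (4) by at most $m\rho_N\sqrt{\delta_N}$. The two uses of optimality in the proof of Theorem 5.1 then acquire an error tending to zero. So that theorem also holds for the smoothed scheme, which recovers [11, Proposition 6.1].

The constants $\bar\rho$, $c$ and $\tau$ are obtained by compactness. The main theorem of [11] asserts only their existence. For numerical penalty thresholds or sample sizes, one would need quantitative information such as the error bounds and covering estimates that our proof avoids.
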